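# Risk Neutral Forecasting under Polynomial Mixing: The Price of Exact Profit Maximisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk neutral investor can estimate a forecasting rule by maximising its in-sample profit. We determine how well this works on dependent data. We assume a regular parametric model for the sign of the conditional mean, sub-Gaussian martingale difference errors, and stationary predictors whose β-mixing coefficient at lag $m$ is $O(m^{-p})$. Let $N$ be the sample size and $L=\lceil N^{1/(1+p)}\rceil$. If profit is maximised to $D$ binary digits beyond the scale $N^{-1/3}$, regret is at most of order

$$N^{-2/3}+(L/N)^2+\sqrt{L\min(L,D)}\,/N$$

in probability. For threshold rules this order is exact in the worst case, and no estimator avoids the first two terms. Exact maximisation therefore guarantees the cube root rate if and only if $p\ge2$. A coarse grid search needs only $p\ge1/2$, and has the minimax rate for every $p$. We also construct a linear regression with Gaussian errors in which least squares and grid search have their usual rates, while the exact maximiser is arbitrarily slow along a subsequence.

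**Keywords:** Investment rules, Maximum score, Cube root asymptotics, Absolute regularity, Minimax regret, Grid search.

**JEL:** C13, C14, C22, C53, G11.

## 1 Introduction

Anyone who fits a trading rule to past returns must decide how hard to search for the best parameter. This is usually seen as a question about computing time. We show that with time series data it can also determine the rate at which the investor learns.

Skouras (1998) proposed estimating a risk neutral investor's predictor by maximising sample profit, and gave conditions for consistency. He left the rate of convergence and the asymptotic distribution under time dependence open. He also designed an algorithm which found higher in-sample profits than a grid search, and compared his estimator with least squares in a Gaussian linear model. We ask how far his consistency result can be strengthened, and whether the exact maximum is the right target.

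The estimator is a weighted form of Manski's (1975) maximum score estimator. For independent data, Kim and Pollard (1990) established the rate $N^{-1/3}$ and the limit law for estimators of this kind. The closest earlier work is Seo and Otsu (2018), who extend that theory to exponentially β-mixing data. They treat many more estimators than we do, and do not require martingale difference errors.

With such errors, we show that the same limit law holds under polynomial mixing of any order $p>2$, and that even the rate can fail for every $p<2$. For $p\ge1/2$ the failure lies entirely with the estimator, since a grid search keeps the cube root rate. The cause is feedback from today's return to tomorrow's predictor. In least squares, feedback produces a familiar finite sample bias (Stambaugh 1999). Here it allows a finely tuned threshold to look ahead.

Several ingredients are borrowed. Thresholds can be made to fit any sequence of signs by bisection (Littlestone 1988), so they need not obey a uniform martingale law of large numbers (Rakhlin *et al.* 2015). Stationarity and ergodicity restore uniform convergence (Adams and Nobel 2010), and we measure exactly how much of the effect survives. Our upper bound combines martingale chaining, as in van de Geer (1995), with Berbee's (1979) coupling. Birgé and Massart (1993) showed that unrestricted optimisation can be suboptimal over very large classes, and Mukherjee *et al.* (2021) use a finite search to remove a logarithm from a maximum score bound in growing dimension. Our gap is polynomial and needs only one parameter.

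Section 2 sets out the model. Section 3 gives the rate and the asymptotic distribution, and Section 4 the matching lower bounds. Section 5 compares exact maximisation with grid search and least squares on a fixed process. The longer proofs are in the Appendices.

## 2 Investment rules and dependent data

### 2.1 Returns

We observe $(x_t,r_{t+1})$ for $t=1,\dots,N$, where

$$r_{t+1}=g(x_t)+u_{t+1}.\tag{1}$$

The predictor vector $x_t$ and the error $u_t$ are adapted to a filtration $(\mathcal F_t)$. Fix $p>0$ and a constant $C_0\ge20$.

**Assumption 2.1** For all real $\lambda$, $E(e^{\lambda u_{t+1}}\mid\mathcal F_t)\le e^{C_0\lambda^2/2}$.

The errors are thus martingale differences. This is stronger than Skouras's condition that they have mean zero given the current predictor.

**Assumption 2.2** The process $(x_t)$ is strictly stationary and $\beta(m)\le C_0m^{-p}$ for all $m\ge1$.

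Here $\beta(m)$ is the total variation distance between the joint law of $(x_t)_{t\le0}$ and $(x_t)_{t\ge m}$ and the product of their laws. Throughout,

$$L=\lceil N^{1/(1+p)}\rceil,\qquad\text{so that}\qquad N\beta(L)\le C_0L.\tag{2}$$

### 2.2 Rules and regret

Let $B=[-1,1]^K$ with $K$ fixed, and let $|\cdot|$ be the maximum norm. A forecast $s(x,c)$, measurable in $x$ and continuous in $c\in B$, leads to the position $\mu_c(x)=\mathbf 1[s(x,c)>0]$. For a closed cube $Q$, let $S(Q)$ be the set of $x$ at which two rules with parameters in $Q\cap B$ disagree.

**Assumption 2.3** There is $b\in B$ such that $g\ge0$ where $\mu_b=1$ and $g\le0$ where $\mu_b=0$.

In other words, the model contains a risk neutral best predictor.

**Definition 2.1** The **regret** of a rule $\mu$ with values in $[0,1]$ is the expected profit it forgoes per period:

$$R(\mu)=E\big[g(x_0)(\mu_b(x_0)-\mu(x_0))\big].$$

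We write $R(c)$ for $R(\mu_c)$.

**Assumption 2.4** For every cube $Q$ of side $\delta$ and every $c\in B$:

(a) $\Pr(x_0\in S(Q))\le C_0\delta$;

(b) $|g(x)|\le C_0|c-b|$ whenever $\mu_c(x)\ne\mu_b(x)$;

(c) $R(c)\ge|c-b|^2/C_0$.

Parts (a) and (b) give $R(c)\le C_0^2|c-b|^2$, so regret is of the order of the squared parameter error.

**Example 2.1** Let $x=(v,z)$ and $s(x,c)=v-c'z$, with $z$ bounded and $Ezz'$ nonsingular. Suppose the density of $v$ given $z$ is bounded, and is bounded away from zero on the range of $c'z$. Suppose also that $g(x)$ lies between two positive multiples of $s(x,b)$. Then A2.3–2.4 hold for some $C_0$.

The case $K=1$, $\mu_c(x)=\mathbf 1[x>c]$ will be called the **threshold model**. Let $\mathcal P_p$ denote the class of processes satisfying A2.1–2.4 in that model.

### 2.3 The estimators

Sample profit is $\Pi_N(c)=\sum_{t=1}^Nr_{t+1}\mu_c(x_t)$.

**Definition 2.2** For an integer $D\ge1$, let $\Gamma_D=B\cap2^{-D}N^{-1/3}\mathbb Z^K$, and let $\Gamma_\infty=B$. The **$D$-digit estimator** $B_D^N$ is any measurable maximiser of $\Pi_N$ over $\Gamma_D$.

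Thus $B_\infty^N$ is Skouras's estimator and $B_1^N$ is a coarse grid search. We allow $D$ to depend on $N$, and our results hold however ties are broken. Put

$$F=\sqrt{L\min(L,D)},\qquad\psi_N(D)=N^{-2/3}+(L/N)^2+F/N.\tag{3}$$

Unless stated otherwise, $C$ and $\gamma$ are positive constants depending only on $C_0$, $K$ and $p$. They may change from line to line. The standard normal density is $\varphi$.

## 3 Statistical properties of the estimators

### 3.1 Rate of convergence

**Proposition 1** Under A2.1–2.4, for all $N\ge1$, $1\le D\le\infty$ and $A\ge1$,

$$\Pr\big(R(B_D^N)>A\,\psi_N(D)\big)\le CA^{-1/4}.$$

**Proof:** See Appendix A.

The first term of $\psi_N(D)$ is ordinary sampling error. The second arises because a persistent predictor may never visit the neighbourhood of the decision boundary during the sample. The third comes from feedback, and is the only one that depends on how hard we search.

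### 3.2 Asymptotic distribution

For a limit law we add the usual local conditions of cube root asymptotics.

**Assumption 3.1** The point $b$ is interior to $B$, and $R(b+y)=\frac12y'Hy+o(|y|^2)$ for some matrix $H$. Also $E(u_{t+1}^2\mid\mathcal F_t)=\sigma^2(x_t)$, and for $y\ne\tilde y$ the following limit exists and is positive:

$$\Lambda(y,\tilde y)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}E\big[\sigma^2(x_0)\big(\mu_{b+\varepsilon y}(x_0)-\mu_{b+\varepsilon\tilde y}(x_0)\big)^2\big].$$

Let $W$ be the centred Gaussian process with $W(0)=0$ and $E(W(y)-W(\tilde y))^2=\Lambda(y,\tilde y)$.

**Proposition 2** Fix a process satisfying A2.1–2.4 and A3.1. If $D\to\infty$ and $L\min(L,D)=o(N^{2/3})$, then

$$N^{1/3}(B_D^N-b)\ \xrightarrow{d}\ \arg\max_y\big\{W(y)-\tfrac12y'Hy\big\}.$$

In particular, this holds for the exact maximiser if $p>2$, and for $D=\lceil\log N\rceil$ if $p>1/2$.

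**Proof:** See Appendix A.

The limit is the one that would arise with independent data.

## 4 Lower bounds

### 4.1 Predictors with spells

Our examples use the threshold model, with independent standard normal errors and a predictor whose marginal law is standard normal. They have a common structure.

At each date, independently of everything else, a *spell* of type $i$ starts with probability $q_i$, and otherwise no spell starts. The spell *covers* that date and the next $\ell_i-1$ dates, where $\sum_iq_i\ell_i<\infty$. We call the collection of starting dates and types the *calendar*.

On each date it covers, a spell proposes a value for the predictor. The proposal may depend on the spell's own random draw and on the errors observed since it started. On a covered date, $x_t$ is the proposal of the oldest covering spell. On an uncovered date, $x_t=\xi_t$, where $(\xi_t)$ is an i.i.d. sequence independent of everything else.

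Let $\mathcal F_t$ be generated by the whole calendar and by the draws and errors up to date $t$. Then $u_{t+1}$ is independent of $\mathcal F_t$, so A2.1 holds. The process is stationary and ergodic, being a time-invariant function of an i.i.d. sequence. Moreover,

$$\beta(m)\le2\sum_{i:\,\ell_i>m}q_i\ell_i.\tag{4}$$

To see this, delete all spells starting at or before date 0. The modified process on dates $t\ge m$ is independent of the original process on dates $t\le0$. It differs from the original on dates $t\ge m$ only if a deleted spell covers date $m$, which has probability at most $\sum_{i:\ell_i>m}q_i\ell_i$. The triangle inequality gives (4). The same argument applies to the pair $(x_t,r_{t+1})$.

### 4.2 What no estimator can achieve

**Proposition 3** There is $\gamma>0$ such that, for all large $N$ and every data-dependent rule $\hat\mu$, whether of threshold form or not,

$$\sup_{\mathcal P_p}\Pr\big(R(\hat\mu)\ge\gamma\,[N^{-2/3}+(L/N)^2]\big)\ge\tfrac14.$$

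**Proof:** For small $h>0$, compare

$$g_0(x)=x,\qquad g_1(x)=x-h\,\mathbf 1[|x|<3h].$$

Their optimal thresholds are $0$ and $h$. Since $3/4\le g_1(x)/(x-h)\le3/2$, both satisfy A2.3–2.4. The two regrets of any rule sum to at least $\int_0^h\min(x,h-x)\varphi(x)\,dx\ge2\gamma h^2$. Hence, if the two sample laws are within $1/2$ in total variation, one of them gives $R(\hat\mu)\ge\gamma h^2$ with probability at least $1/4$.

First take independent predictors and $h=N^{-1/3}/2$. The Kullback–Leibler divergence is $Nh^2\Pr(|x_0|<3h)/2\le0.15$, so Pinsker's inequality gives the required bound.

Next take one type of spell, with $q=1/(4N)$ and $\ell=L$. By (4), A2.2 holds. Define $h$ by $\int_{-3h}^{3h}\varphi=1-(1-q)^L$, so that $h$ is of order $L/N$. Each spell proposes a constant drawn from the normal law conditioned on $|x|<3h$. The $\xi_t$ are drawn from the normal law conditioned on $|x|\ge3h$. Then $x_t$ is standard normal.

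The samples generated by $g_0$ and $g_1$ coincide unless a sample date is covered. This has probability at most $q(N+L)\le1/2$. Using the larger of the two values of $h$ completes the proof. ■

### 4.3 How an exact maximiser looks ahead

The mechanism behind the third term is easiest to see in a non-stationary example, familiar from non-invertible moving averages.

**Example 4.1** Let returns be independent standard normal. Consider the forecast $s_0=0$, $s_t=2s_{t-1}-r_t+c$. For each fixed $c$ it earns nothing in expectation. But at $c^*=\sum_{j\ge1}2^{-j}r_j$,

$$s_t=\sum_{j\ge1}2^{-j}r_{t+j}-c^*.$$

The forecast is now a function of future returns. The ergodic theorem applies simultaneously to all thresholds, by monotonicity and continuity. Average sample profit at $c^*$ therefore tends to $\frac{\sqrt3}2\varphi(\sqrt3c^*)>0$. □

A stationary predictor can reproduce this effect for the length of a spell.

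**Definition 4.1** A **bisection process** has $g(x)=x$ and spell types $(q_i,\ell_i,k_i,h_i)$, where $k_i$ divides $\ell_i$, $0<h_i\le1/3$ and

$$\sum_iq_i\ell_i/h_i\le1/5.\tag{5}$$

A spell of type $(q,\ell,k,h)$ is divided into $k$ stages of equal length, and proceeds as follows.

**Step 1.** Draw a point uniformly from $[h,2h]$, and take the open interval of length $h$ centred there.

**Step 2.** Propose the midpoint of the current interval on every date of the current stage.

**Step 3.** Sum $u_{t+1}$ over the dates $t$ of that stage. Keep the upper half of the interval if the sum is negative, and the lower half otherwise. Return to Step 2 for the next stage.

Proposals lie in $(h/2,5h/2)\subset(0,1)$. Given the calendar and the errors, each has density at most $1/h$. By (5), covered dates contribute at most $1/5<\varphi(1)$ to the density of $x_t$. We can therefore choose the law of $\xi_t$ to make $x_t$ exactly standard normal, and we do so. The density of $\xi_t$ then exceeds $1/25$ on $[-1,1]$, and A2.3–2.4 hold with $b=0$.

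During the spell, a threshold in the final interval keeps the investor out of the market in precisely those stages whose errors have a negative sum. This yields an in-sample gain of order $\sqrt{k\ell}$. Moving the threshold there costs order $Nh^2$ over the whole sample. Balancing the two gives the remaining lower bound.

**Proposition 4** There is $\gamma>0$ such that, for all large $N$ and all $1\le D\le\infty$,

$$\sup_{\mathcal P_p}\Pr\big(R(B_D^N)\ge\gamma\,\psi_N(D)\big)\ge\tfrac14.$$

**Proof:** See Appendix B.

Propositions 1, 3 and 4 give the following table.

| Mixing exponent | Exact maximiser $B_\infty^N$ | Grid search $B_1^N$ | Best possible |
|---|---|---|---|
| $p\ge2$ | $N^{-2/3}$ | $N^{-2/3}$ | $N^{-2/3}$ |
| $1/2\le p<2$ | $N^{-p/(1+p)}$ | $N^{-2/3}$ | $N^{-2/3}$ |
| $0<p<1/2$ | $N^{-p/(1+p)}$ | $N^{-2p/(1+p)}$ | $N^{-2p/(1+p)}$ |

Table 1. Exact order in probability of worst-case regret over $\mathcal P_p$.

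Three points stand out.

i. The grid search is minimax for every $p$, although it does not use the value of $p$.

ii. For $p\le1/2$, the best attainable order of regret is the square of the exact maximiser's.

iii. For $p<2$, the $D$-digit estimator is minimax if and only if $D=O(N^{2/3}/L+L^3/N^2)$. At $p=1/2$, even a mesh of order $1/N$ loses a factor $\sqrt{\log N}$.

**Remark 1** *Feedback is essential for the third term. Consider the threshold model, and suppose that given the whole predictor process the errors are independent, with mean zero and variance at most $C_0$. Ordering the observations by $x_t$ and applying Doob's inequality bounds the left side of (8) below by $C\sqrt{Nh}$. Proposition 1 then holds without the term $F/N$, for every $D$.*

## 5 Comparison with least squares and grid search

The unfavourable process in Proposition 4 depends on $N$. The exact maximiser also fails on a single fixed process, for which the linear model is correct and $(x_t,r_{t+1})$ is bivariate normal. Let $B^{ols}$ be the zero of the line fitted by least squares.

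**Proposition 5** Fix $\alpha\in(0,1)$.

(a) For every $p\in(0,2)$ there are a bisection process with $\beta(m)=O(m^{-p})$ and a constant $\gamma=\gamma(p,\alpha)>0$ such that

$$\liminf_{N\to\infty}\Pr\big(|B_\infty^N|>\gamma N^{-p/(2+2p)}\big)\ge1-\alpha.$$

(b) For every positive sequence $\delta_N\to0$ there is a bisection process with $\beta(m)\to0$ such that

$$\limsup_{N\to\infty}\Pr\big(|B_\infty^N|>\delta_N\big)\ge1-\alpha.$$

(c) On every fixed bisection process, $B_1^N=O_P(N^{-1/3})$ and $\sqrt N\,B^{ols}$ is asymptotically standard normal.

**Proof:** See Appendix B.

Thus, without a quantitative restriction on dependence, no rate can be added to the consistency of the exact maximiser. This remains true on processes where its two natural competitors have their usual rates.

## 6 Conclusion

With sub-Gaussian martingale difference errors and a regular, correctly specified sign model, the cube root limit law holds under polynomial mixing. For threshold rules, the cube root rate is guaranteed precisely when $p\ge2$ if profit is maximised exactly, and precisely when $p\ge1/2$ if the estimator is chosen optimally. Formula (3) describes every level of precision in between.

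Our examples are deliberately adversarial. Proposition 1 shows that a polynomial loss requires a number of digits polynomial in $N$, so we do not suggest that such losses are common in floating point work. The examples limit what can be proved about the estimator as it is defined, and a coarse grid removes that limit at no cost in the worst-case rate. We have not treated misspecified signs, heavy-tailed or serially correlated errors, or a growing number of parameters.

## 7 Appendices

### Appendix A: Proofs of the upper bound and the limit law

Write $n(f)=\sum_{t=1}^Nf(x_t)$ and $Ef=Ef(x_0)$. By A2.3,

$$\Pi_N(c)-\Pi_N(b)=M(c)-G(c),\tag{6}$$

where

$$M(c)=\sum_{t=1}^Nu_{t+1}(\mu_c-\mu_b)(x_t),\qquad G(c)=n\big(|g|\,\mathbf 1[\mu_c\ne\mu_b]\big).$$

Note that $G(c)\ge0$ and $EG(c)=NR(c)$.

**Lemma A:** Let $f,f_1,\dots,f_\nu$ take values in $[0,1]$, with $Ef_i\le\pi$ for all $i$, and let $w>1$. Then:

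(a) $E|n(f)-NEf|\le C\big(L+\sqrt{LN\,Ef}\big)$;

(b) $E\max_in(f_i)\le C_0L+2(L\log\nu+wN\pi)/\log w$.

**Proof:** Divide the sample into consecutive blocks of length $L$, the last possibly shorter. We use Berbee's coupling (Berbee 1979; see also Doukhan *et al.* 1995). It provides copies of the blocks with the following properties:

- Each copy has the law of its original, and differs from it with probability at most $\beta(L)$.
- The odd-numbered copies are independent, and so are the even-numbered copies.

By (2), the expected number of altered dates is at most $C_0L$.

The sum $Y$ of one of our functions over a block lies in $[0,L]$. Hence $\operatorname{Var}Y\le L\,EY$. Treating odd and even blocks separately gives (a).

By convexity, $Ew^{Y/L}\le1+(w-1)EY/L\le\exp(wEY/L)$. If $T_i$ is the sum of $f_i$ over the odd copies, it follows that $Ew^{T_i/L}\le\exp(wN\pi/L)$. Jensen's inequality gives

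$$E\max_iT_i\le\frac L{\log w}\log\sum_iEw^{T_i/L}\le\frac{L\log\nu+wN\pi}{\log w}.$$

Adding the even copies and the altered dates proves (b). ■

**Lemma B:** If $f_1,\dots,f_\nu$ take values in $\{-1,0,1\}$, then

$$E\max_i\Big|\sum_tf_i(x_t)u_{t+1}\Big|\le C\sqrt{\log(2\nu)\,E\max_in(|f_i|)}.$$

The same holds with $|u_{t+1}|-E(|u_{t+1}|\mid\mathcal F_t)$ in place of $u_{t+1}$.

**Proof:** Let $M_i$ be the $i$th sum and let $\lambda>0$. By A2.1, each of the $2\nu$ variables $\exp(\pm\lambda M_i-C_0\lambda^2n(|f_i|)/2)$ has mean at most one. Jensen's inequality gives

$$E\max_i|M_i|\le\frac{\log(2\nu)}\lambda+\frac{C_0\lambda}2E\max_in(|f_i|).$$

Now optimise over $\lambda$. The centred absolute value of a sub-Gaussian variable is sub-Gaussian with a comparable constant, which gives the second claim. ■

Fix $h\ge\max(N^{-1/3},L/N)$. By repeated halving, partition the cube $\{|c-b|\le h\}$ into $2^{jK}$ subcubes at level $j$. Call their nonempty intersections with $B$ *pieces*. Choose one point in each piece, taking $b$ at level 0. Let $c_j$ be the point chosen in the level $j$ piece containing $c$. Finally, let $J$ be the least positive integer with $Nh2^{-J/2}\le L$.

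**Lemma C:** For $0\le i\le J$,

$$E\sup_{c\in\Gamma_D,\,|c-b|\le h}|M(c)-M(c_i)|\le C\Big(2^{-i/8}\sqrt{Nh}+F+\sqrt{L\log(hN^{1/3})}\Big).$$

**Proof:** Let $n_j$ be the maximum of $n(\mathbf 1_{S(Q)})$ over the closed level $j$ subcubes $Q$. By A2.4(a), each $S(Q)$ has probability at most $2C_0h2^{-j}$. Lemma A(b) with $w=2^{(j+1)/2}$ gives

$$En_j\le C(L+Nh2^{-j/2}).\tag{7}$$

For $j\le J$ we have $Nh2^{-j/2}\ge L/\sqrt2$, so $En_j\le CNh2^{-j/2}$. Also $En_J\le CL$.

There are at most $2^{jK}$ pairs $(c_j,c_{j-1})$, and each lies in a single piece at level $j-1$. For $1\le j\le J$, Lemma B therefore gives

$$E\max_c|M(c_j)-M(c_{j-1})|\le C\sqrt{jNh2^{-j/2}}\le C2^{-j/8}\sqrt{Nh}.$$

Summing over $i<j\le J$ gives at most $C2^{-i/8}\sqrt{Nh}$.

We bound the remainder $|M(c)-M(c_J)|$ in two ways. First, it is at most $\sum_t|u_{t+1}|\mathbf 1_{S(Q)}(x_t)$, where $Q$ is the level $J$ subcube containing $c$. Centre $|u_{t+1}|$ at its conditional mean, which is at most $\sqrt{C_0}$, and apply Lemma B. The expected supremum is at most $CL+C2^{-J/8}\sqrt{Nh}$.

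Second, if $D<\infty$ there are at most $(3\cdot2^DhN^{1/3})^K$ grid points to consider. For each of them the remainder involves at most $n_J$ dates. Lemma B bounds the expected supremum by $C\sqrt{L(D+\log(hN^{1/3}))}$.

Use the first bound when $D\ge L$ and the second when $D<L$. ■

**Proof of Proposition 1**

Put $\rho=\sqrt{\psi_N(D)}$ and let $h\ge\rho$. Then $L\le Nh$ and $hN^{1/3}\ge1$. Lemma C with $i=0$ gives

$$E\sup_{c\in\Gamma_D,\,|c-b|\le h}|M(c)|\le C(F+N^{2/3}h).\tag{8}$$

Consider the shell $\{c\in B:h/2<|c-b|\le h\}$. Cover it by at most $C$ cubes $Q$ of side $h/(8C_0^3)$, with centres $c_Q$ in the shell. Define

$$f_Q(x)=\frac{|g(x)|}{C_0h}\,\mathbf 1[\mu_{c_Q}(x)\ne\mu_b(x),\ x\notin S(Q)].$$

By A2.4, $0\le f_Q\le1$ and

$$C_0h\,Ef_Q\ge R(c_Q)-C_0h\Pr(x_0\in S(Q))\ge\frac{h^2}{8C_0}.$$

Also $G(c)\ge C_0h\,n(f_Q)$ for all $c\in Q\cap B$. By Lemma A(a) and Markov's inequality, with probability at least $1-C\sqrt{L/(Nh)}$,

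$$G(c)\ge\frac{Nh^2}{16C_0}\quad\text{throughout the shell}.\tag{9}$$

Choose $\bar c\in\Gamma_D$ with $|\bar c-b|\le N^{-1/3}$, so that $EG(\bar c)\le CN^{1/3}\le CN^{2/3}h$. If $B_D^N$ lies in the shell, then (6) and $\Pi_N(B_D^N)\ge\Pi_N(\bar c)$ give

$$G(B_D^N)\le G(\bar c)+2\sup_{c\in\Gamma_D,\,|c-b|\le h}|M(c)|.$$

By (8), (9) and Markov's inequality, the probability that $B_D^N$ lies in the shell is at most

$$C\sqrt{\frac L{Nh}}+C\,\frac{F+N^{2/3}h}{Nh^2}\le C\sqrt{\rho/h}.$$

Summing over $h=2^ja\rho$, $j\ge1$, gives $\Pr(|B_D^N-b|>a\rho)\le Ca^{-1/2}$ for $a\ge1$. Since $R(c)\le C_0^2|c-b|^2$, the result follows. ■

**Proof of Proposition 2**

The hypotheses give $F=o(N^{1/3})$ and $L=o(N^{2/3})$. By Proposition 1 and A2.4(c), $\hat y=N^{1/3}(B_D^N-b)$ is tight. Put

$$Z_N(y)=N^{-1/3}\big[\Pi_N(b+N^{-1/3}y)-\Pi_N(b)\big],\qquad Z(y)=W(y)-\tfrac12y'Hy.$$

By A2.4, $H$ is positive definite and $\Lambda(y,\tilde y)\le C|y-\tilde y|$. Hence $Z$ has continuous paths that tend to $-\infty$ as $|y|\to\infty$. A continuous Gaussian process on $\mathbb R^K$ whose increments all have positive variance almost surely does not attain its maximum at two points (Kim and Pollard 1990, Lemma 2.6). So $Z$ has a unique maximiser $y^*$.

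*Finite-dimensional distributions.* Suppose the functions $f_N\ge0$ are uniformly bounded and $Ef_N=O(N^{-1/3})$. By Lemma A(a), $N^{-2/3}(n(f_N)-NEf_N)\to0$ in probability. Let $c=b+N^{-1/3}y$ and $\tilde c=b+N^{-1/3}\tilde y$.

Taking $f_N=N^{1/3}|g|\mathbf 1[\mu_c\ne\mu_b]$ shows that $N^{-1/3}G(c)\to\frac12y'Hy$ in probability. Taking $f_N=\sigma^2(\mu_c-\mu_{\tilde c})^2$ shows that the predictable variation of $N^{-1/3}(M(c)-M(\tilde c))$ tends to $\Lambda(y,\tilde y)$. Covariations follow by polarisation.

The fourth moments of the scaled martingale increments sum to $O(N^{-2/3})$, so Lindeberg's condition holds. The martingale central limit theorem gives convergence of the finite-dimensional distributions of $Z_N$ to those of $Z$.

*Maxima.* Fix $A\ge1$ and put $h=AN^{-1/3}$. For large $N$ the cube $\{|c-b|\le h\}$ lies in $B$, and $J\to\infty$. Choose the points $c_i$ to be the centres of the pieces, so that they correspond to fixed values of $y$.

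By A2.4(b), $|G(c)-G(c_i)|\le C_0h\,n_i$. Hence (7) and Lemma C give, for each fixed $i$,

$$\limsup_NN^{-1/3}E\sup_{c\in\Gamma_D,\,|c-b|\le h}|\Pi_N(c)-\Pi_N(c_i)|\le CA^22^{-i/8}.$$

Since $D\to\infty$, every piece at a fixed level eventually meets $\Gamma_D$. Let $U$ be a finite union of pieces, expressed in the coordinate $y$. Letting $N\to\infty$ and then $i\to\infty$, we see that the maxima of $Z_N$ over the rescaled points of $\Gamma_D$ in $U$ and in $[-A,A]^K$ converge jointly in law to the corresponding suprema of $Z$. Therefore

$$\limsup_N\Pr(\hat y\in U)\le\Pr\Big(\sup_UZ\ge\sup_{|y|\le A}Z\Big).$$

Given a closed set $T$, let $U$ be the union of the pieces at some level that meet $T$, and let the level tend to infinity. We obtain

$$\limsup_N\Pr(\hat y\in T,\ |\hat y|\le A)\le\Pr(y^*\in T)+\Pr(|y^*|>A).$$

Let $A\to\infty$. Tightness and the portmanteau theorem complete the proof. ■

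### Appendix B: Proofs for bisection processes

**Lemma D:** Consider a bisection process and one of its types $(q,\ell,k,h)$. Suppose

$$\ell\le N/2,\qquad h\ge N^{-1/3},\qquad2^{-k}h>2^{-D}N^{-1/3},$$

where $2^{-\infty}=0$. Let $0<h'\le h$, and let $\pi$ be the probability that $x_t\le h'$ on some covered date in the sample. Then, with an absolute constant $C$,

$$\Pr(|B_D^N|\le h')\le(1-q)^{\lfloor N/2\rfloor}+2\sum_iq_i\ell_i+\pi+\frac Ck+\frac{CNh^2}{\sqrt{k\ell}}.\tag{10}$$

**Proof:** Let $\tau\ge1$ be the first date at which a spell of the given type starts. Then $\Pr(\tau>N/2)=(1-q)^{\lfloor N/2\rfloor}$. Given $\tau$, a spell of type $i$ starts at any given earlier date with probability at most $q_i/(1-q)\le2q_i$. So an older spell covers $\tau$ with probability at most $2\sum_iq_i\ell_i$.

Let $\mathcal E$ be the event that neither of these things happens. It is determined by the calendar. On $\mathcal E$, the spell starting at $\tau$ lies within the sample and sets the predictor on all of its dates. In what follows we condition on the calendar, and expectations are restricted to $\mathcal E$.

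*A profitable threshold.* The spell's final interval has length $2^{-k}h$, so it meets $\Gamma_D$. Let $c^*$ be its least grid point, or its midpoint if $D=\infty$. Then $0<c^*<3h$, and

$$\Pi_N(c^*)-\Pi_N(0)=-\sum_{t=1}^N(x_t+u_{t+1})\,\mathbf 1[0<x_t\le c^*].\tag{11}$$

Let $V_j$ be the sum of the errors in stage $j$. During that stage, $x_t\le c^*$ if and only if $V_j<0$. The errors within the spell therefore contribute $\sum_{j\le k}\max(-V_j,0)$ to (11).

The $V_j$ are independent centred normals with variance $\ell/k$. This contribution thus has mean $\varphi(0)\sqrt{k\ell}$ and variance at most $\ell$. Since $\varphi(0)>1/4$, Chebyshev's inequality shows that it falls below $\sqrt{k\ell}/4$ with probability at most $C/k$.

The terms in $x_t$ contribute at most $3h\,n(\mathbf 1_{(0,3h]})$ in absolute value, and this has mean at most $CNh^2$.

It remains to consider the errors outside the spell. The threshold $c^*$ depends only on the spell's draw and on $u_{\tau+1},\dots,u_{\tau+\ell}$. It is therefore independent of $(x_t,u_{t+1})_{t<\tau}$, and is $\mathcal F_t$-measurable for $t\ge\tau+\ell$. The sum before the spell is a martingale given $c^*$, and the sum after the spell is a martingale. Each has second moment at most $En(\mathbf 1_{(0,3h]})\le CNh$.

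*Thresholds near zero.* Outside an event of probability $\pi$, only uncovered dates contribute to $M(c)$ for $|c|\le h'$. Let $M_0(c)$ be their contribution. Given the calendar and $(\xi_t)$, the errors on those dates are independent standard normal. Ordering them by $\xi_t$ on each side of zero and applying Doob's inequality gives

$$E\sup_{|c|\le h'}|M_0(c)|\le C\sqrt{Nh}.$$

By (6), outside the same event, $\Pi_N(c)-\Pi_N(0)\le M_0(c)$ for all $|c|\le h'$.

*Comparison.* If $|B_D^N|\le h'$, some threshold in $[-h',h']$ earns at least as much as $c^*$. Outside the exceptional events above, this requires the supremum of $|M_0|$ and the absolute values of the remaining terms in (11) to total at least $\sqrt{k\ell}/4$. That total has mean at most $C(Nh^2+\sqrt{Nh})\le CNh^2$. Markov's inequality gives the last term of (10). ■

**Proof of Proposition 4**

We choose a small constant $\varepsilon$, and then a large constant $A$. If $F<A(N^{1/3}+L^2/N)$, the claim follows from Proposition 3. Suppose instead that

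$$F\ge A(N^{1/3}+L^2/N).\tag{12}$$

Take a bisection process with a single type:

$$q=2/N,\qquad k=\min(L,D),\qquad\ell=k\lfloor L/k\rfloor,\qquad h=\sqrt{\varepsilon F/N}.$$

Then $L/2\le\ell\le L$ and $\sqrt{k\ell}\ge F/\sqrt2$. By (12), $h\ge\sqrt{\varepsilon A}\,\max(N^{-1/3},L/N)$. If $\varepsilon A\ge100$, this gives (5) and both conditions on $h$ in Lemma D. For large $N$ we also have $h\le1/3$ and $\ell\le N/2$, because $F\le L=o(N)$.

By (4), $\beta(m)=0$ for $m\ge L$, and $\beta(m)\le4L/N\le8m^{-p}$ for $m<L$. The process therefore belongs to $\mathcal P_p$.

Since $N^{1/3}+L^2/N\ge(N^{1/3})^{3/4}(L^2/N)^{1/4}=\sqrt L$, (12) also gives $k\ge A^2$. Apply Lemma D with $h'=h/2$, for which $\pi=0$:

$$\Pr(|B_D^N|\le h/2)\le e^{-1}+o(1)+C/A^2+C\varepsilon.$$

The $o(1)$ term is uniform in $D$. For suitable $\varepsilon$ and $A$, the right side is eventually below $1/2$. Hence, with probability at least $1/2$,

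$$R(B_D^N)\ge\frac{h^2}{4C_0}=\frac{\varepsilon F}{4C_0N}\ge\gamma\,\psi_N(D),$$

where the last step uses (12). ■

**Proof of Proposition 5**

(a) Use types $j\ge j_0$ with

$$\ell_j=k_j=2^j,\qquad q_j=\ell_j^{-1-p},\qquad h_j=\varepsilon\ell_j^{-p/2}.$$

For any $\varepsilon>0$, the conditions of Definition 4.1 hold once $j_0$ is large, and (4) gives $\beta(m)=O(m^{-p})$.

Fix $\lambda>0$ and an integer $a\ge1$. For each large $N$, choose $j$ with $\lambda\le Nq_j<8\lambda$. This is possible because $2^{1+p}<8$. Then $\ell_j$ is of order $N^{1/(1+p)}$ and $h_j$ is of order $N^{-p/(2+2p)}$. Since $0<p<2$, the hypotheses of Lemma D hold for large $N$ with $D=\infty$.

Take $h'=h_{j+a}/2$. Only types $i>j+a$ can propose a value at or below $h'$, so

$$\pi\le\sum_{i>j+a}q_i(N+\ell_i)\le8\lambda2^{-a}+o(1).$$

Also $Nh_j^2/\sqrt{k_j\ell_j}=\varepsilon^2Nq_j\le8\lambda\varepsilon^2$. Thus (10) gives

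$$\limsup_N\Pr(|B_\infty^N|\le h')\le e^{-\lambda/2}+2\sum_{i\ge j_0}2^{-ip}+8\lambda2^{-a}+8C\lambda\varepsilon^2.$$

Choose $\lambda$, then $a$ and $\varepsilon$, and then $j_0$, so that each term is at most $\alpha/4$. Since $h'$ is of order $N^{-p/(2+2p)}$, this proves (a).

(b) Let $h_j=2^{-j}$. Choose integers $N_j\ge8^j$ with $N_j\ge4^jN_{j-1}$ and $\delta_{N_j}\le h_j/2$. For $j\ge j_0$, put

$$q_j=j/N_j,\qquad\ell_j=k_j=\lceil jN_jh_j^2\rceil.$$

Then $q_j\ell_j\le2j^24^{-j}$. The conditions of Definition 4.1 hold for large $j_0$, and $\beta(m)\to0$ by (4).

For large $j$, apply Lemma D to type $j$ with $N=N_j$, $D=\infty$ and $h'=h_j/2$. As $j\to\infty$, we have $N_jq_j\to\infty$, $k_j\to\infty$ and $N_jh_j^2/\ell_j\le1/j$. Also

$$\pi\le\sum_{i>j}q_i(N_j+\ell_i)\le\sum_{i>j}(i+2i^2)4^{-i}\to0.$$

Every term of (10) therefore vanishes except $2\sum_iq_i\ell_i$, which is at most $\alpha$ when $j_0$ is large.

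(c) The grid $\Gamma_1$ consists of points $c=jN^{-1/3}/2$ with $j$ an integer, and contains zero. Since $\sum_iq_i\ell_i\le1/15$, the ergodic theorem shows that at least $N/2$ sample dates are uncovered with probability tending to one.

Condition on such a calendar, and let $c\ne0$ be a grid point. The number of uncovered dates with $\xi_t$ between $c/2$ and $c$ is binomial, with mean at least $N|c|/100$. By Chebyshev's inequality, $G(c)\ge Nc^2/400$ except with probability $C/(N|c|)$. These probabilities sum over the grid to $O(N^{-2/3}\log N)$.

Unconditionally, $EM(c)^2\le N|c|$, so

$$\Pr\big(M(c)\ge Nc^2/400\big)\le\frac C{N|c|^3}=\frac{8C}{|j|^3}.$$

If $B_1^N=c$, then $M(c)\ge G(c)$ by (6). Summing over $|j|\ge A$ gives

$$\Pr\big(|B_1^N|\ge AN^{-1/3}/2\big)\le CA^{-2}+o(1),$$

which proves the first claim.

Finally, $(1,x_t)'u_{t+1}$ is a stationary ergodic martingale difference sequence with identity covariance matrix, and $N^{-1}\sum_t(1,x_t)'(1,x_t)$ tends to the identity. The errors in the least squares intercept and slope, multiplied by $\sqrt N$, are therefore asymptotically independent standard normals. The true intercept is 0 and the true slope is 1, so the claim for $B^{ols}$ follows. ■
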